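# A Short Proof of Linear Convergence of the C-FISTA Type Projection Algorithm for Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Jolaoso and Shehu proved that their C-FISTA type projection algorithm converges linearly for strongly monotone, Lipschitz continuous quasi-variational inequalities in Hilbert spaces. Their theorem assumes standard conditions on the constraint map and the step size, and a momentum parameter $0<\theta\le 1/\phi$, where $\phi$ is the golden ratio. We give a short, self-contained proof of this theorem. The underlying projection map is a contraction, and the triangle inequality then shows that the larger of the algorithm's two errors shrinks by an explicit factor at every step. After a change of variable, the same argument covers all $\theta\in[0,1]$. For each $\theta>1$ we give an admissible problem on which the algorithm diverges.

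**Keywords:** Quasi-variational inequalities; C-FISTA; linear convergence; contraction

**2010 MSC classification:** 47H05, 47J20, 47J25, 65K15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $\mathcal A:H\to H$ is an operator, and $K:H\rightrightarrows H$ has nonempty, closed and convex values. A point $x_*$ solves the *quasi-variational inequality* (QVI) with these data if

$$x_*\in K(x_*)\quad\text{and}\quad\langle\mathcal A(x_*),x-x_*\rangle\ge0\ \text{ for all }x\in K(x_*).\tag{1}$$

The classical approach to (1) is to iterate the map

$$T(u):=P_{K(u)}\big(u-\gamma\mathcal A(u)\big),\tag{2}$$

where $P$ denotes the metric projection. This map is a contraction when $\mathcal A$ is strongly monotone and Lipschitz continuous, $K$ varies slowly, and $\gamma$ is suitably chosen. See Noor and Oettli [5] and Nesterov and Scrimali [4].

Starting from the C-FISTA method of Garner and Zhang [2] for composite optimization, Yao, Jolaoso and Shehu [7] proposed the scheme

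$$\begin{cases}w_k=(1-\theta)x_k+\theta z_k,\\ x_{k+1}=T(w_k),\\ z_{k+1}=\frac{\theta}{1+\theta}z_k+\frac1{1+\theta}w_k+\theta(x_{k+1}-w_k).\end{cases}\tag{3}$$

Their main result [7, Theorem 3.3] gives linear convergence of $\{x_k\}$ and $\{z_k\}$ under Assumption 3.1 below, for $0<\theta\le1/\phi$ with $\phi=(1+\sqrt5)/2$. Their proof starts with the contraction estimate for $T$ and then expands squared norms to control

$$(1-c\theta)\|x_k-x_*\|^2+c\|z_k-x_*\|^2.\tag{4}$$

The weight $c$ has to be chosen between two rational functions of $\theta$ and the contraction constant. Three further inequalities then show that (4) is nonnegative and decays geometrically. We know of no other earlier proof of the theorem. The companion paper [8] treats a related inertial scheme by rewriting it in terms of convex combinations, and it also works with squared norms.

The tools used here are classical. Applying an operator to a convex combination of earlier iterates goes back to Mann [3]. For estimates of such schemes by the triangle inequality, see Combettes and Glaudin [1, Theorem 3.1(i)]. Tracking the largest of several errors is a standard device for multistep contractions, such as those studied by Prešić [6]. Our observation is that these tools suffice for (3).

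**Contributions.** Under Assumption 3.1, we

- prove [7, Theorem 3.3] in full, with the explicit factor $1-\theta(1-\beta)$, where $\beta$ is the contraction constant of $T$ (Lemma 2.2 and Theorem 3.3 are the entire proof);
- extend linear convergence to all $\theta\in[0,1]$, and show that no $\theta>1$ works for every admissible problem;
- recover, by the same argument, the convergence theorem for the second algorithm of [7].

**Outline.** Section 2 proves that $T$ is a contraction. The convergence proofs are in Section 3. Section 4 examines their sharpness on a scalar problem, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1.** Let $0<\mu\le L$.

- The operator $\mathcal A$ is *$\mu$-strongly monotone and $L$-Lipschitz continuous* if, for all $x,y\in H$,
$$\langle\mathcal A(x)-\mathcal A(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|\mathcal A(x)-\mathcal A(y)\|\le L\|x-y\|.$$
- A sequence $\{u_k\}$ *converges linearly* to $u$ if $\|u_k-u\|=O(\rho^k)$ for some $\rho\in(0,1)$. This is the sense in which linear convergence is proved in [7].

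For a nonempty closed convex set $C\subset H$, recall that

$$p=P_C(x)\iff p\in C\ \text{ and }\ \langle p-x,y-p\rangle\ge0\ \text{ for all }y\in C.\tag{5}$$

Adding two instances of (5) gives $\langle(I-P_C)x-(I-P_C)y,\,P_Cx-P_Cy\rangle\ge0$, and hence

$$\|P_Cx-P_Cy\|^2+\|(I-P_C)x-(I-P_C)y\|^2\le\|x-y\|^2.\tag{6}$$

Thus $P_C$ and $I-P_C$ are nonexpansive.

The next lemma and its argument are well known [4, 5], and the same estimate opens the proof in [7]. We include the details to keep the paper self-contained.

**Lemma 2.2.** *Let $\mathcal A$ be $\mu$-strongly monotone and $L$-Lipschitz continuous. Suppose that $\lambda,\gamma\ge0$ satisfy*

$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|\quad(x,y,z\in H),\qquad\lambda+\sqrt{1-\frac{\mu^2}{L^2}}<1,\tag{7}$$

$$\Big|\gamma-\frac\mu{L^2}\Big|<\frac{\sqrt{\mu^2-L^2\lambda(2-\lambda)}}{L^2}.\tag{8}$$

*Then the map $T$ in (2) is a contraction with constant*

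$$\beta:=\lambda+\sqrt{1-2\mu\gamma+\gamma^2L^2}<1,\tag{9}$$

*and its fixed point $x_*$ is the only solution of (1). In particular,*

$$\|T(u)-x_*\|\le\beta\|u-x_*\|\quad\text{for all }u\in H.\tag{10}$$

*Proof.* Put $G:=I-\gamma\mathcal A$. Expanding the square gives

$$\|Gx-Gy\|^2\le(1-2\mu\gamma+\gamma^2L^2)\|x-y\|^2.$$

Hence, by (7) and (6),

$$\|T(x)-T(y)\|\le\|P_{K(x)}Gx-P_{K(y)}Gx\|+\|P_{K(y)}Gx-P_{K(y)}Gy\|\le\beta\|x-y\|.$$

Squaring (8) and rearranging yields $1-2\mu\gamma+\gamma^2L^2<(1-\lambda)^2$. Since $0\le\lambda<1$, this gives both $\beta<1$ and $\gamma>0$. By Banach's fixed point theorem, $T$ has exactly one fixed point. By (5), $u=T(u)$ means that $u\in K(u)$ and $\gamma\langle\mathcal A(u),y-u\rangle\ge0$ for all $y\in K(u)$, which is (1). □

## 3 Main Results

We keep the hypotheses of [7] on the problem and the step size.

**Assumption 3.1.** The operator $\mathcal A$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, and $\lambda,\gamma\ge0$ satisfy (7) and (8).

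The symbols $\beta$ and $x_*$ are those of Lemma 2.2.

> **Algorithm 1** (C-FISTA type projection algorithm [7])
>
> 1. Fix $\theta\ge0$ and a starting point $x_0=z_0\in H$.
> 2. For $k=0,1,2,\dots$, obtain $w_k$, $x_{k+1}$ and $z_{k+1}$ from (3).

**Remark 3.2.** For $\theta>0$, the condition $\theta\le1/\phi$ is equivalent to $\theta(1+\theta)\le1$, that is, to $\frac1{1+\theta}-\theta\ge0$.

The following is [7, Theorem 3.3], with an explicit rate.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $0<\theta\le1/\phi$. For the iterates of Algorithm 1, put $r_k:=\max\{\|x_k-x_*\|,\|z_k-x_*\|\}$. Then*

$$r_{k+1}\le\big(1-\theta(1-\beta)\big)\,r_k\qquad(k\ge0).\tag{11}$$

*In particular, both $\{x_k\}$ and $\{z_k\}$ converge linearly to $x_*$, the only solution of (1).*

*Proof.* Since $w_k$ is a convex combination of $x_k$ and $z_k$, we have $\|w_k-x_*\|\le r_k$. By (10),

$$\|x_{k+1}-x_*\|\le\beta r_k.$$

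Next,

$$z_{k+1}=\frac\theta{1+\theta}\,z_k+\Big(\frac1{1+\theta}-\theta\Big)w_k+\theta x_{k+1}.$$

The three coefficients are nonnegative by Remark 3.2, and the first two add up to $1-\theta$. Therefore

$$\|z_{k+1}-x_*\|\le(1-\theta)r_k+\theta\beta r_k.$$

Since $\beta\le1-\theta+\theta\beta<1$, the theorem follows. □

The moving set case [7, Corollary 3.4] follows by an observation from [4]. We state the smallness condition on $\lambda$ explicitly.

**Corollary 3.4.** *Let $\mathcal A$ be $\mu$-strongly monotone and $L$-Lipschitz continuous. Let $K(x)=c(x)+C$, where $C$ is nonempty, closed and convex, and $c:H\to H$ is $\lambda$-Lipschitz continuous with $\lambda+\sqrt{1-\mu^2/L^2}<1$. If $\gamma\ge0$ satisfies (8) and $0<\theta\le1/\phi$, then the conclusions of Theorem 3.3 hold.*

*Proof.* We have $P_{K(x)}(z)=z-(I-P_C)(z-c(x))$. As $I-P_C$ is nonexpansive, (7) holds. □

The golden ratio served only to make one coefficient nonnegative. Replacing $z_k$ by another point on the line through $x_k$ and $z_k$ removes this restriction.

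**Theorem 3.5.** *Suppose that Assumption 3.1 holds and $0\le\theta\le1$. Put*

$$q:=\frac{\theta(1-\theta)(2+\theta)}{1+\theta},\qquad\rho:=q+(1-q)\beta.$$

*Then $\rho\le(1+\beta)/2<1$, and the iterates of Algorithm 1 satisfy*

$$\|x_k-x_*\|\le\rho^k\|x_0-x_*\|,\qquad\|z_{k+1}-x_*\|\le\rho^k\|x_0-x_*\|\qquad(k\ge0).$$

*Proof.* We have $0\le q\le2\theta(1-\theta)\le\frac12$, so $\beta\le\rho\le(1+\beta)/2$. Define

$$v_k:=w_k+\frac\theta{1+\theta}(z_k-x_k)=x_k+\frac{\theta(2+\theta)}{1+\theta}(z_k-x_k).\tag{12}$$

Since $z_k-w_k=(1-\theta)(z_k-x_k)$, the last line of (3) reads

$$z_{k+1}=(1-\theta)w_k+\frac{\theta}{1+\theta}(z_k-w_k)+\theta x_{k+1}=(1-\theta)v_k+\theta x_{k+1}.\tag{13}$$

Substituting (13) into (12) at index $k+1$ gives $v_{k+1}=x_{k+1}+q(v_k-x_{k+1})$. Also, (12) gives $x_k+(1+\theta)v_k=(2+\theta)w_k$. Thus $v_0=x_0$ and

$$w_k=\frac{x_k+(1+\theta)v_k}{2+\theta},\qquad x_{k+1}=T(w_k),\qquad v_{k+1}=qv_k+(1-q)x_{k+1}.\tag{14}$$

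Let $R_k:=\max\{\|x_k-x_*\|,\|v_k-x_*\|\}$. From (14) and (10),

$$\|w_k-x_*\|\le R_k,\qquad\|x_{k+1}-x_*\|\le\beta R_k,\qquad\|v_{k+1}-x_*\|\le\rho R_k.$$

Hence $R_k\le\rho^k\|x_0-x_*\|$. Finally, $\|z_{k+1}-x_*\|\le R_k$ by (13). □

We turn to the second method of [7].

> **Algorithm 2** (projection algorithm with variable momentum [7])
>
> 1. Fix $\{\theta_k\}\subset[0,1]$ and a starting point $x_0=z_0\in H$.
> 2. For $k=0,1,2,\dots$, set
> $$w_k=(1-\theta_k)x_k+\theta_kz_k,\qquad x_{k+1}=T(w_k),\qquad z_{k+1}=(1-\theta_{k+1})z_k+\theta_{k+1}x_{k+1}.$$

**Theorem 3.6.** *Suppose that Assumption 3.1 holds and $\theta_k\ge\delta>0$ for all $k\ge1$. Then the iterates of Algorithm 2 satisfy*

$$\max\{\|x_k-x_*\|,\|z_k-x_*\|\}\le\big(1-\delta(1-\beta)\big)^k\|x_0-x_*\|\qquad(k\ge0).$$

*Proof.* Call the left side $r_k$. As before, $\|w_k-x_*\|\le r_k$ and $\|x_{k+1}-x_*\|\le\beta r_k$. Hence $\|z_{k+1}-x_*\|\le(1-\theta_{k+1}(1-\beta))r_k$. Both of the last two factors are at most $1-\delta(1-\beta)$. □

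**Remark 3.7.**

(a) The choice $\theta_k\in\{1,1-\beta^{2k}\}$ is covered by $\delta=1-\beta^2$. So Theorem 3.6 contains [7, Theorem 3.5].

(b) The inner product is needed only to establish (10). The estimates of Theorems 3.3, 3.5 and 3.6 therefore hold in any normed space, for any map $T$ satisfying (10) with $0\le\beta<1$.

## 4 Examples

Take $H=\mathbb R$, $K(x)\equiv\mathbb R$ and $\mathcal A(x)=x$, with $\mu=L=1$ and $\lambda=0$. Assumption 3.1 then holds exactly when $0<\gamma<2$. Here $x_*=0$ and $T(u)=tu$, where $t:=1-\gamma$ may be any number in $(-1,1)$, and $\beta=|t|$. We run Algorithm 1 from $x_0=z_0=1$.

**Example 4.1** (the worst case). Let $t=\beta\in[0,1)$. Then $z_1=1-\theta(1-\beta)$, so (11) is an equality at $k=0$.

Now fix $\theta\in[0,1]$, and write $\xi_k,\nu_k,\zeta_k$ for the values of $x_k,v_k,z_k$ in this example. Consider any problem satisfying Assumption 3.1 with the same $\beta$. All coefficients in (13) and (14) are nonnegative, so (10), the triangle inequality and induction give

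$$\|x_k-x_*\|\le\xi_kr_0,\qquad\|v_k-x_*\|\le\nu_kr_0,\qquad\|z_k-x_*\|\le\zeta_kr_0,$$

where $r_0=\|x_0-x_*\|$. The example attains these bounds for every $k$. Thus, if the errors are tracked separately, the triangle inequality yields the best possible bounds in terms of $\beta$, $\theta$, $k$ and $r_0$.

**Example 4.2** (divergence for $\theta>1$). Fix $\theta>1$, and put $\varepsilon:=\theta(1-\theta)<0$ and $q:=\varepsilon(2+\theta)/(1+\theta)<0$. The identities (12)–(14) are algebraic and remain valid. They give $(x_k,v_k)^\top=M^ke$, where $e=(1,1)^\top$ and

$$M=\frac{t}{2+\theta}\begin{pmatrix}1&1+\theta\\1-q&(1-q)(1+\theta)\end{pmatrix}+\begin{pmatrix}0&0\\0&q\end{pmatrix}.$$

We have $\operatorname{tr}M=q+t(1-\varepsilon)$ and $\det M=t(q-\varepsilon)$. The characteristic polynomial $f(s)=\det(sI-M)$ therefore satisfies

$$f(-1)=(1+t)(1+q)-2t\varepsilon\longrightarrow2\varepsilon<0\quad\text{as }t\downarrow-1.$$

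Choose $t\in(-1,0)$ with $f(-1)<0$. Then $M$ has an eigenvalue below $-1$, so its powers are unbounded.

The two coordinates of $Me=(t,\,t+q(1-t))^\top$ differ, so $e$ and $Me$ form a basis of $\mathbb R^2$. If $\{M^ke\}$ were bounded, the powers of $M$ would be bounded on this basis. Hence $\{(x_k,v_k)\}$ is unbounded. By (14), $(1+\theta)v_k=(2+\theta)x_{k+1}/t-x_k$, so $\{x_k\}$ itself is unbounded.

## 5 Conclusion

Under Assumption 3.1 and for $0<\theta\le1/\phi$, each step of the C-FISTA type projection algorithm consists of one contraction and two convex combinations. Linear convergence follows by tracking the larger of two errors. A change of variable exhibits the same structure for all $\theta\in[0,1]$. By Example 4.2, these are exactly the nonnegative parameters for which the algorithm converges on every problem satisfying that assumption.

## References

[1] Combettes, P. L., Glaudin, L. E.: Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. arXiv:1704.03563 (2017)

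[2] Garner, C., Zhang, S.: Linearly-convergent FISTA variant for composite optimization with duality. J. Sci. Comput. **94**, 65; arXiv:2107.08281

[3] Mann, W. R.: Mean value methods in iteration. Proc. Amer. Math. Soc. **4**, 506–510 (1953)

[4] Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)

[5] Noor, M. A., Oettli, W.: On general nonlinear complementarity problems and quasi equilibria. Matematiche (Catania) **49**, 313–331 (1994)

[6] Prešić, S. B.: Sur une classe d'inéquations aux différences finies et sur la convergence de certaines suites. Publ. Inst. Math. (Beograd) (N.S.) **5(19)**, 75–78 (1965)

[7] Yao, Y., Jolaoso, L. O., Shehu, Y.: C-FISTA type projection algorithm for quasi-variational inequalities. Manuscript dated May 17, 2024

[8] Yao, Y., Jolaoso, L. O., Shehu, Y.: Linear convergence results for inertial type projection algorithm for quasi-variational inequalities. arXiv:2404.13912 (2024)
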